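# On ambiguous two-stage chance constrained problems without dual extreme points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-stage chance constrained problems with $n$ first-stage variables and risk level $\epsilon$, where the distribution lies within Prohorov distance $\beta<\epsilon$ of a central measure $\mathbb Q_0$. Erdoğan and Iyengar approximate these problems when the impact function is bi-affine and the extreme points of a dual polytope are listed. We give an algorithm for continuous bi-convex impact functions that needs no such list. At a fixed confidence level, it solves one non-robust sampled problem with $O(n(1+t)e^{t^2/2}/(\epsilon-\beta))$ scenarios, where the user chooses $t>0$. Suppose some decision remains sufficiently safe when Normal noise of standard deviation $\beta/t$ is added to $\mathbb Q_0$. Then, with high probability, the output is feasible and costs no more than that decision.

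When $\mathbb Q_0$ is centered Normal with covariance at least $\sigma^2I$ and $\epsilon+\beta<1/2$, we obtain the cost guarantee of Erdoğan and Iyengar without either of their two assumptions. For fixed $\epsilon,\beta,\sigma$ and confidence level, the number of scenarios is polynomial in $n$ and independent of all other dimensions. It is $n^{1+o(1)}$ for covariance $\sigma^2I$. For other measures with concentration, the guarantee holds with an explicit loss.

Finally, for $\epsilon-\beta<1/6$, large $t$ and high parameter dimension, our general scenario count is optimal up to a factor $O(1+t)$ among algorithms that query individual scenarios. For explicit linear data, time $e^{\Omega(t^2)}$ is necessary under the randomized Gap Exponential Time Hypothesis.

## 1 Introduction

An ambiguous two-stage chance constrained problem with fixed recourse has the form

$$\min\ c^Tx\quad\text{s.t.}\quad x\in\mathcal X,\qquad \mathbb Q\big(f(x,H)\notin\mathcal C\big)\le\epsilon\quad\forall\,\mathbb Q\in\mathcal Q. \tag{1}$$

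Here $x\in\mathbf R^n$ is the first-stage decision, $H\in\mathbf R^m$ is random, and $\mathcal C=\{z\in\mathbf R^l: z\le Wv\text{ for some }v\in\mathbf R^k\}$ is the set of impacts that a second-stage decision can absorb. The set $\mathcal Q=\{\mathbb Q:\rho(\mathbb Q,\mathbb Q_0)\le\beta\}$ is a ball in the Prohorov metric. Throughout, $0<\beta<\epsilon<1$ and $p=\epsilon-\beta$.

Nemirovski and Shapiro [22] introduced the unambiguous version of (1), and Erdoğan and Iyengar [15] extended their ellipsoid-type method to (1). The analysis uses a concentration property of $\mathbb Q_0$: for a given $\alpha>1$ and a corresponding $\psi>0$,

$$\mathbb Q_0(\mathcal A)\ge1-\epsilon-\beta\ \Longrightarrow\ \mathbb Q_0(\alpha\mathcal A)\ge1-e^{-\psi}\qquad\text{for all closed convex }\mathcal A. \tag{2}$$

Write $\mathcal A^{-d}=\{a:a+u\in\mathcal A\text{ whenever }\|u\|\le d\}$. For $\mathbb Q\in\mathcal Q$ and $r>0$, the benchmark in [15] is

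$$\mathcal X_\epsilon(\mathbb Q,\alpha,r)=\big\{x\in\mathcal X^{-r}:\mathbb Q\big(f(x,\alpha H)\in\mathcal C^{-\mu_r}\big)>1-\epsilon\big\}, \tag{3}$$

where $\mu_r\ge(\alpha+1)\beta L$ and $L$ is a common Lipschitz constant of the maps $f(x,\cdot)$. Suppose this set is non-empty. The main result of [15], Theorem 6, produces a $\mathbb Q$-feasible point whose cost exceeds the infimum over (3) by at most a tolerance $\omega$, with probability at least

$$(1-MN'e^{-\psi})(1-M\delta). \tag{4}$$

Here $M\ge n^2$ is the number of iterations and $N'=\lceil p^{-1}\ln(1/\delta)\rceil$ is the number of samples per iteration.

For each sample, that algorithm must decide whether recourse exists throughout a Euclidean ball of radius $\beta$. This is an adjustable robust constraint [3], which is hard to check in general. The theorem therefore assumes that $f$ is bi-affine and that the extreme points of $\{\lambda\ge0:W^T\lambda=0,\ \mathbf 1^T\lambda=1\}$ are listed. There may be exponentially many. The conclusion of [15] singles out this assumption and suggests looking for a randomized substitute.

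Other work reduces the number of samples but leaves this obstacle in place. Scenario theory [9, 10] needs $O((n+\ln(1/\delta))/\epsilon)$ samples, and second-stage variables do not count towards $n$ [18]. Under Prohorov ambiguity, however, every sample still carries a ball [16]. Xie [24] gives exact reformulations of related expected-cost problems over $\infty$-Wasserstein balls. With uncertain constraints, they require the $\ell_1$ norm, the $\ell_\infty$ norm with sign conditions, or again few dual extreme points. The decision rules of [4] have asymptotic guarantees. Scaling methods [22, 12] address small $\epsilon$ rather than Prohorov ambiguity.

We replace each ball by a finite cloud of Normal perturbations and prove the following.

(a) For any $\mathbb Q_0$ and any continuous bi-convex $f$, one ordinary sampled problem approximates (1), relative to a benchmark defined by a smoothed central measure (Theorem 1).

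(b) For non-degenerate centered Normal $\mathbb Q_0$ and $\epsilon+\beta<1/2$, the smoothing costs nothing relative to (3). We obtain the cost guarantee of [15] with $\omega=0$, without bi-affinity or extreme points, and with a coefficient of order $n$ in place of the one of order $n^2$ in (4) (Theorem 2, Corollary 1). For other measures satisfying (2), we need a larger margin or a larger $\alpha$ (Theorem 3).

(c) In high dimension and for $p<1/6$, the exponent in our general scenario count is exact for algorithms that query individual scenarios (Theorem 4). Under a standard complexity hypothesis, its order is also correct for explicit linear data (Theorem 5).

Several ingredients are borrowed. Brieden et al. [8] replace balls by random points to approximate radii, losing a factor of order $\sqrt{m/\ln m}$. Ashtiani et al. [2] reduce robust to non-robust learning by random perturbation, with a sample exponential in the dimension. The link between Normal noise and Euclidean robustness appears in [13, 17]. Our query bound uses Nazarov's random polytope [21], which Chen et al. [11] used for lower bounds in convexity testing. The key new estimate is Lemma 2, whose constants depend neither on the dimension nor on the size of the cloud.

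Notation is collected in § 2. Results (a), (b) and (c) are proved in § 3, § 4 and § 5, and § 6 lists what remains open.

## 2 Notation

Norms are Euclidean, and $\mathcal B_d$ is the closed ball of radius $d$ about the origin. The Prohorov distance $\rho(\mathbb Q_1,\mathbb Q_2)$ is the infimum of all $d$ such that $\mathbb Q_1(\mathcal F)\le\mathbb Q_2(\mathcal F+\mathcal B_d)+d$ for every closed $\mathcal F$. It is symmetric, and letting $d\downarrow\beta$ gives

$$\rho(\mathbb Q_1,\mathbb Q_2)\le\beta\ \Longrightarrow\ \mathbb Q_1(\mathcal F)\le\mathbb Q_2(\mathcal F+\mathcal B_\beta)+\beta. \tag{5}$$

The vector $G$ is standard Normal in $\mathbf R^m$, with law $\gamma$. For $s>0$, $\mathbb Q_s$ is the law of $H+sG$, where $H\sim\mathbb Q_0$ is independent of $G$. The univariate standard Normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We use three classical facts.

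**(N1)** The hazard rate $\phi/\bar\Phi$ is increasing, and $x\le\phi(x)/\bar\Phi(x)\le x+1$ for $x\ge0$. Hence $\bar\Phi(x+d)/\bar\Phi(x)$ is non-increasing in $x$ for $d\ge0$, and

$$\bar\Phi\big(\sqrt{x^2+y^2}\big)\le e^{-y^2/2}\,\bar\Phi(x)\qquad(x\ge0). \tag{6}$$

**(N2)** Gaussian isoperimetry [5]: if $\mathcal A$ is closed and $\gamma(\mathcal A)\ge\Phi(x)$, then $\gamma(\mathcal A+\mathcal B_d)\ge\Phi(x+d)$.

**(N3)** $\mathbb P(\|G\|>\sqrt m+x)\le e^{-x^2/2}$ for $x\ge0$.

## 3 Approximating ambiguous two-stage problems

The following assumption is in force throughout.

**Assumption 1** *The set $\mathcal X$ is compact and convex. The function $f:\mathcal X\times\mathbf R^m\to\mathbf R^l$ is continuous, and each component is convex in $x$ for fixed $h$ and convex in $h$ for fixed $x$.*

The set $\mathcal C$ is a polyhedron and is closed under decreasing coordinates. Therefore

$$\mathcal K(x)=\{h:f(x,h)\in\mathcal C\}\qquad\text{and}\qquad\mathcal R(h)=\{x\in\mathcal X:f(x,h)\in\mathcal C\}$$

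are closed and convex. Define

$$V(x,\mathbb Q)=\mathbb Q\big(H\notin\mathcal K(x)^{-\beta}\big),\qquad \mathcal Z(s,\zeta)=\{y\in\mathcal X:V(y,\mathbb Q_s)\le\zeta\}.$$

The set $\{(y,h):h\in\mathcal K(y)^{-\beta}\}$ is closed. By Fatou's lemma $V(\cdot,\mathbb Q)$ is lower semicontinuous, so $\mathcal Z(s,\zeta)$ is compact.

**Definition 1** *For non-empty $\mathcal Y\subseteq\mathcal X$, a point $\hat x$ is a $\mathcal Y$-approximate solution if it is feasible for (1) and $c^T\hat x\le c^Ty$ for all $y\in\mathcal Y$.*

Our algorithm is shown in Figure 1. The *best point* of a non-empty compact set is its lexicographic minimizer of $(c^Tx,x_1,\dots,x_n)$.

> **Input:** $\epsilon$, $\beta$, $\delta\in(0,1)$, $t>0$
>
> **set** $s\leftarrow\beta/t$, $\quad T\leftarrow\lceil1/\bar\Phi(t)\rceil$, $\quad N\leftarrow2n\big\lceil\frac2p\big(\ln4+\frac1n\ln\frac1\delta\big)\big\rceil$
>
> **generate** independent $H_i\sim\mathbb Q_0$ and $G_{ij}\sim\gamma$, for $i\le N$ and $j\le T$
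>
> **set** $\mathcal S_i\leftarrow\bigcap_{j\le T}\mathcal R(H_i+sG_{ij})$
>
> **return** the best point $\hat x$ of $\bigcap_{i\le N}\mathcal S_i$, or $\emptyset$ if this set is empty

Figure 1: Algorithm SolveCloud

Since $\bar\Phi(t)<1/2$, we have $T\bar\Phi(t)\le3/2$. Together with (N1) and the definition of $N$, this gives

$$T\le4(1+t)e^{t^2/2},\qquad N\le\frac{8n+4\ln(1/\delta)}{p}. \tag{7}$$

Three lemmas lead to the main result. The first is the standard description of Prohorov ambiguity; compare [16].

**Lemma 1** *A point $x\in\mathcal X$ is feasible for (1) if, and only if, $V(x,\mathbb Q_0)\le p$.*

**Proof:** Write $\mathcal K=\mathcal K(x)$ and $V=V(x,\mathbb Q_0)$. Since $\mathcal K^{-\beta}+\mathcal B_\beta\subseteq\mathcal K$, (5) gives $\mathbb Q(\mathcal K)\ge1-V-\beta$ for every $\mathbb Q\in\mathcal Q$. This proves sufficiency.

Suppose $V>p$, so that $\mathcal K\ne\mathbf R^m$. Move each $h\notin\mathcal K^{-\beta}$ out of $\mathcal K$ by a displacement in $\mathcal B_\beta$. As $\mathcal K$ is closed, the displacement can be chosen measurably from a countable dense subset of $\mathcal B_\beta$. Move a further mass $\min\{\beta,1-V\}$ to a point outside $\mathcal K$. Mass at most $\beta$ has travelled farther than $\beta$, so the new measure is in $\mathcal Q$. It gives the complement of $\mathcal K$ mass at least $\min\{1,V+\beta\}>\epsilon$. ■

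Let $U(x)=\mathbb P(x\notin\mathcal S_1)$ be the probability that one cloud rejects $x$.

**Lemma 2** *For every $x\in\mathcal X$,*

$$\tfrac12V(x,\mathbb Q_0)\le U(x)\le3V(x,\mathbb Q_s). \tag{8}$$

*More generally, for every $\tau\in[0,t]$,*

$$U(x)\le\frac{3}{2\bar\Phi(\tau)}\,\mathbb Q_s\big(H\notin\mathcal K(x)^{-(\beta-s\tau)}\big). \tag{9}$$

**Proof:** Write $\mathcal K=\mathcal K(x)$. Let $P(h)$ be the probability that $h+sG_{1j}\notin\mathcal K$ for some $j\le T$, so that $U(x)=\mathbb E\,P(H_1)$.

Suppose $h\notin\mathcal K^{-\beta}$. Some point of $h+\mathcal B_\beta$ lies outside $\mathcal K$. By separation there is a unit vector $u$ with $u^Tz<u^Th+\beta$ for all $z\in\mathcal K$. Thus $u^TG\ge t$ implies $h+sG\notin\mathcal K$, and

$$P(h)\ge1-(1-\bar\Phi(t))^T\ge1-e^{-1}>\tfrac12.$$

Integrating over $h$ gives the lower bound in (8).

For (9), fix any $h$ and put $d=t-\tau$, so that $sd=\beta-s\tau$. Let $q=\mathbb P(h+sG\notin\mathcal K^{-sd})$. It suffices to show that $P(h)\le3q/(2\bar\Phi(\tau))$. This is clear if $q=0$ or $q\ge\bar\Phi(\tau)$.

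Otherwise $q=\bar\Phi(\tau')$ with $\tau'>\tau$. The set $\{g:h+sg\in\mathcal K\}$ contains the $d$-neighborhood of $\{g:h+sg\in\mathcal K^{-sd}\}$. By (N2) and then (N1),

$$\mathbb P(h+sG\notin\mathcal K)\le\bar\Phi(\tau'+d)\le\bar\Phi(\tau')\frac{\bar\Phi(\tau+d)}{\bar\Phi(\tau)}=q\,\frac{\bar\Phi(t)}{\bar\Phi(\tau)}.$$

A union bound and $T\bar\Phi(t)\le3/2$ prove (9). The choice $\tau=0$ gives the upper bound in (8). ■

The next lemma is known, with better constants under regularity conditions [10]. To cover empty and degenerate sampled problems, we include a proof by the block argument of Bousquet et al. [6]. It applies to any IID sets $\mathcal S_i$ formed by intersecting $\mathcal R(\cdot)$ over finitely many random scenarios.

**Lemma 3** *The probability that $\hat x\ne\emptyset$ and $U(\hat x)>p/2$ is at most $\delta$.*

**Proof:** Split $\mathcal S_1,\dots,\mathcal S_N$ into $2n$ equal blocks, with intersections $\mathcal S'_1,\dots,\mathcal S'_{2n}$. For a set $I$ of $n$ blocks, let $x_I$ be the best point of $\bigcap_{i\in I}\mathcal S'_i$, when it exists.

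Suppose $\hat x\ne\emptyset$. The set $\mathcal D$ of points that strictly precede $\hat x$ in our lexicographic order is convex and misses $\bigcap_i\mathcal S'_i$. By Helly's theorem, some $n+1$ of the sets $\mathcal D,\mathcal S'_1,\dots,\mathcal S'_{2n}$ have no common point. One of them is $\mathcal D$, because the others all contain $\hat x$. Hence $\hat x=x_I$ for some $I$.

For fixed $I$, the point $x_I$ is independent of the $N/2$ sets in the remaining blocks. The probability that $U(x_I)>p/2$ and that $x_I$ belongs to all of those sets is at most $(1-p/2)^{N/2}$. Summing over $I$ gives at most $4^ne^{-pN/4}\le\delta$. ■

**Theorem 1** *Let $\mathbb Q_0$ be any probability measure, and let Assumption 1 hold. SolveCloud uses*

$$NT\le\frac{32n+16\ln(1/\delta)}{\epsilon-\beta}\,(1+t)\,e^{t^2/2}$$

*scenarios and has the following properties.*

*(a) It returns a point that is infeasible for (1) with probability at most $\delta$.*

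*(b) For each $y\in\mathcal X$, it returns a $\{y\}$-approximate solution with probability at least $1-\delta-NU(y)$.*

*(c) If $\mathcal Z(s,\zeta)\ne\emptyset$, it returns a $\mathcal Z(s,\zeta)$-approximate solution with probability at least $1-\delta-3N\zeta$.*

**Proof:** The count follows from (7). If $U(\hat x)\le p/2$, then $V(\hat x,\mathbb Q_0)\le p$ by (8), and $\hat x$ is feasible by Lemma 1. So Lemma 3 gives (a).

With probability at least $1-NU(y)$, the point $y$ lies in every $\mathcal S_i$. Then $\hat x\ne\emptyset$ and $c^T\hat x\le c^Ty$. Combining this with (a) gives (b).

For (c), apply (b) and (8) to a minimizer of $c^Ty$ over $\mathcal Z(s,\zeta)$. ■

### 3.1 Discussion

The sampled problem is

$$\min\{c^Tx:\ x\in\mathcal X,\ Wv_{ij}\ge f(x,H_i+sG_{ij})\ \ \forall i,j\}.$$

It is an ordinary convex program, and Theorem 1 concerns its exact best point under exact sampling. When $f$ is bi-affine and $\mathcal X$ is a polytope, the best point is found by $n+1$ linear programs in $n+kNT$ variables.

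Increasing $t$ enlarges the clouds and reduces the noise in the benchmark. Feasibility is unaffected by this choice. The failure probability in (c) contains $N$ rather than $NT$, because the gain from isoperimetry cancels the size of the cloud.

## 4 Central measures with the concentration property

To compare with [15], define for $\alpha>1$ and $d\ge0$

$$\mathcal Y(\alpha,d)=\big\{y\in\mathcal X:\mathbb Q_0\big(\alpha H\notin\mathcal K(y)^{-d}\big)\le\epsilon+\beta\big\}.$$

This set is compact, by the argument used for $\mathcal Z(s,\zeta)$.

**Lemma 4** *If the maps $f(x,\cdot)$ are $L$-Lipschitz, then $\mathcal X_\epsilon(\mathbb Q,\alpha,r)\subseteq\mathcal Y(\alpha,\beta)$ for all $\mathbb Q\in\mathcal Q$ and $r>0$.*

**Proof:** Take $y$ in (3), and let $\mathcal F=\{h:\alpha h\in\mathcal K(y)^{-(\alpha+1)\beta}\}$. Since $\mu_r\ge(\alpha+1)\beta L$, we have $\mathbb Q(\mathcal F)>1-\epsilon$. By (5), $\mathbb Q_0(\mathcal F+\mathcal B_\beta)>1-\epsilon-\beta$. Every $h\in\mathcal F+\mathcal B_\beta$ satisfies $\alpha h\in\mathcal K(y)^{-\beta}$. ■

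Thus a $\mathcal Y(\alpha,\beta)$-approximate solution meets the guarantee of [15, Theorem 6] with $\omega=0$, simultaneously for all $\mathbb Q$ and $r$.

We also need the following form of the Normal concentration property of [22].

**Lemma 5** *Let $\mathcal D$ be closed and convex, with $\gamma(\mathcal D)\ge\Phi(z)$ for some $z>0$. Then $\gamma(\lambda\mathcal D+\mathcal B_d)\ge\Phi(\lambda z+d)$ for all $\lambda\ge1$ and $d\ge0$.*

**Proof:** We have $\mathcal B_z\subseteq\mathcal D$, since otherwise $\mathcal D$ would lie in a half-space of measure less than $\Phi(z)$. Hence $\lambda\mathcal D=\mathcal D+(\lambda-1)\mathcal D\supseteq\mathcal D+\mathcal B_{(\lambda-1)z}$. Now apply (N2). ■

**Theorem 2** *Let $\mathbb Q_0=\mathcal N(0,\Sigma)$ with $\Sigma\succeq\sigma^2I$ and $\sigma>0$. Suppose $\epsilon+\beta<1/2$, $\alpha>1$ and $\mathcal Y(\alpha,\beta)\ne\emptyset$. Put*

$$b=\beta/\sigma,\qquad w=\alpha\,\Phi^{-1}(1-\epsilon-\beta),\qquad\psi=w^2/2.$$

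*(a) With $t^2=\max\{b^2/(\alpha^2-1),\,b^2\psi\}$, SolveCloud returns a $\mathcal Y(\alpha,\beta)$-approximate solution with probability at least $1-\delta-9Ne^{-\psi}$.*

*(b) If $\Sigma=\sigma^2I$, the choice $t^2=\max\{b^2/(\alpha^2-1),\,bw\}$ gives such a solution with probability at least $1-\delta-\frac32Ne^{-\psi}$.*

This value of $\psi$ is the one used for Normal measures in [15].

**Proof:** Let $y$ minimize $c^Ty$ over $\mathcal Y(\alpha,\beta)$. By Theorem 1(b), it suffices to bound $U(y)$. Put

$$\mathcal L=\mathcal K(y)^{-\beta},\qquad\mathcal D=\{g:\alpha\Sigma^{1/2}g\in\mathcal L\},\qquad a=\sqrt{1+s^2/\sigma^2}.$$

Then $\gamma(\mathcal D)\ge\Phi(w/\alpha)$. In both parts $s^2/\sigma^2=b^2/t^2\le\alpha^2-1$, so $a\le\alpha$.

(a) The vector $aH$ has the law of $H+sG+Y$, where $Y\sim\mathcal N(0,(a^2-1)\Sigma-s^2I)$ is independent of $H$ and $G$. If $z\notin\mathcal L$, convexity forces at least one of $z\pm Y$ to lie outside $\mathcal L$. By the symmetry of $Y$ and Lemma 5 with $\lambda=\alpha/a$,

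$$V(y,\mathbb Q_s)\le2\,\mathbb P(aH\notin\mathcal L)\le2\bar\Phi(w/a)\le e^{-\psi/a^2}.$$

Since $s^2/\sigma^2\le1/\psi$, we have $\psi/a^2\ge\psi(1-s^2/\sigma^2)\ge\psi-1$. Now (8) gives $U(y)\le3e^{1-\psi}\le9e^{-\psi}$.

(b) Take $\tau=sw/\sigma=bw/t\le t$. Then $a^2w^2=w^2+\tau^2$ and $\mathcal K(y)^{-(\beta-s\tau)}\supseteq\mathcal L+\mathcal B_{s\tau}$. Since $\mathbb Q_s=\mathcal N(0,a^2\sigma^2I)$, Lemma 5 and (6) give

$$\mathbb Q_s\big(H\notin\mathcal L+\mathcal B_{s\tau}\big)\le\bar\Phi\Big(\frac wa+\frac{s\tau}{a\sigma}\Big)=\bar\Phi(aw)\le e^{-\psi}\,\bar\Phi(\tau).$$

By (9), $U(y)\le\frac32e^{-\psi}$. ■

**Corollary 1** *In the setting of Theorem 2, fix $\epsilon,\beta,\sigma,\delta$, and let $\alpha_n$ be the value of $\alpha$ for which $9Ne^{-\psi}=\delta$. If $\mathcal Y(\alpha_n,\beta)\neq\emptyset$, then SolveCloud returns a $\mathcal Y(\alpha_n,\beta)$-approximate solution with probability at least $1-2\delta$. As $n\to\infty$, it uses $n^{1+b^2/2+o(1)}$ scenarios in case (a) and $n^{1+o(1)}$ in case (b), uniformly in $m$, $k$ and $l$.*

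*For large $n$, the set $\mathcal Y(\alpha_n,\beta)$ contains every benchmark (3) for which the first factor in (4) is positive.*

**Proof:** With $z=\Phi^{-1}(1-\epsilon-\beta)$, we have $e^{-\psi}<1/N<\epsilon+\beta\le e^{-z^2/2}$, so $\alpha_n>1$. Moreover $\psi=\ln n+O(1)$ and $\alpha_n\to\infty$. Hence $t^2=b^2\ln n+O(1)$ in case (a) and $t^2=O(\sqrt{\ln n})$ in case (b). The counts follow from (7).

Positivity of the first factor in (4) requires $\psi>2\ln n$, and hence $\alpha\ge\alpha_n$ for large $n$. Lemma 5 then gives $\mathcal Y(\alpha,\beta)\subseteq\mathcal Y(\alpha_n,\beta)$, and Lemma 4 applies. ■

For other central measures we give two guarantees, each with a loss. The second applies the amplified scenarios of [22] to ambiguity.

**Theorem 3** *Suppose $\mathbb Q_0$ satisfies (2).*

*(a) Let $d=\beta+s(\sqrt m+\sqrt{2\psi})$. If $\mathcal Y(\alpha,d)\ne\emptyset$, SolveCloud returns a $\mathcal Y(\alpha,d)$-approximate solution with probability at least $1-\delta-6Ne^{-\psi}$.*

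*(b) Suppose also that, for some $r_0>0$, $\mathbb Q_0(u^TH\ge r_0)>p$ for every unit vector $u$. Let $\lambda=1+\beta/r_0$, and run the algorithm with the single-scenario sets $\mathcal S_i=\mathcal R(\lambda H_i)$. If $\mathcal Y(\lambda\alpha,0)\ne\emptyset$, the output is a $\mathcal Y(\lambda\alpha,0)$-approximate solution with probability at least $1-\delta-Ne^{-\psi}$.*

**Proof:** (a) For $y\in\mathcal Y(\alpha,d)$, (2) gives $\mathbb Q_0(H\notin\mathcal K(y)^{-d})\le e^{-\psi}$. By (N3), $\mathbb P(s\|G\|>d-\beta)\le e^{-\psi}$. Hence $\mathcal Y(\alpha,d)\subseteq\mathcal Z(s,2e^{-\psi})$, and Theorem 1(c) applies.

(b) By (2), a cheapest point of $\mathcal Y(\lambda\alpha,0)$ lies in every $\mathcal S_i$ with probability at least $1-Ne^{-\psi}$. By Lemma 3, outside a further event of probability at most $\delta$, the set $\mathcal A=\lambda^{-1}\mathcal K(\hat x)$ satisfies $\mathbb Q_0(\mathcal A)\ge1-p$. Separation and the hypothesis on $r_0$ force $\mathcal B_{r_0}\subseteq\mathcal A$. Therefore

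$$\mathcal K(\hat x)=\mathcal A+(\lambda-1)\mathcal A\supseteq\mathcal A+\mathcal B_\beta.$$

Thus $V(\hat x,\mathbb Q_0)\le p$, and Lemma 1 applies. ■

For example, let $\mathbb Q_0$ be centered and log-concave with covariance at least $\sigma^2I$. Each marginal $u^TH$ has density at most $1/\sigma$ and is non-negative with probability at least $1/e$ [19]. For $p\le1/4$ we may therefore take $r_0=\sigma/10$, so the loss in (b) is independent of the dimension.

## 5 Lower bounds

### 5.1 Query algorithms

A *query algorithm* knows $\mathcal X,c,\mathbb Q_0,\epsilon$ and $\beta$. It learns about the constraint only by choosing points $h$ and receiving the entire set $\mathcal R(h)$. It may be adaptive, randomized and computationally unbounded. One query answers every membership or separation question about $\mathcal R(h)$. SolveCloud is a query algorithm with $NT$ queries.

**Theorem 4** *There is an absolute constant $C$ with the following property. Let $p<1/6$, $\sigma,t>0$, $s=\beta/t$ and $\zeta\in(0,1)$. Suppose $\mathbb Q_0=\mathcal N(0,\sigma^2I_m)$, where*

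$$m\ge C\big(1+\xi+t+\ln(1/\zeta)\big)^6,\qquad\xi=\max\{t\sigma/s,\ \bar\Phi^{-1}(p/n)\}.$$

*Suppose a query algorithm makes at most $q$ queries and returns a $\mathcal Z(s,\zeta)$-approximate solution with probability at least $0.9$ on every bi-affine instance with $\mathcal Z(s,\zeta)\ne\emptyset$. Then $q\ge e^{t^2/2}/400$. If $\bar\Phi(t\sigma/s)\le p/n$, then*

$$q\ge\frac{n}{400(\epsilon-\beta)}\,e^{t^2/2}.$$

**Proof:** Put

$$\theta=\bar\Phi(\xi)\le\frac pn,\qquad d=\sigma\xi+\beta,\qquad\bar\sigma=\sqrt{\sigma^2+s^2},\qquad v=\frac d{\bar\sigma},\qquad F=\Big\lceil\frac{24p}{n\theta}\Big\rceil\le\frac{25p}{n\theta}.$$

*The instances.* Let $\ell=1+\beta/\bar\sigma+\sqrt{2\ln(1/\zeta)}$ and $R=\bar\sigma(\sqrt m+\ell)$. Fix a polytope $\mathcal P$ with $\mathcal B_{R-\bar\sigma}\subseteq\mathcal P\subseteq\mathcal B_R$. Independently draw a uniform subset $S\subseteq\{1,\dots,n\}$ and uniform unit vectors $u_{ij}$, for $i\le n$ and $j\le F$.

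Take $\mathcal X=[0,1]^n$, $c=\mathbf 1$ and $W=0$. Let the rows of $f(x,h)\le0$ express

$$h\in\mathcal P,\qquad(1-x_i)(u_{ij}^Th-d)\le0\quad(i\in S,\ j\le F),$$

with zero rows added so that $l$ does not depend on $S$. The indicator vector $y$ of $S$ has cost $|S|$ and $\mathcal K(y)=\mathcal P$. By (N3), $y\in\mathcal Z(s,\zeta)$.

A coordinate of a uniform unit vector has density at most $\sqrt{m/(2\pi)}\,(1-x^2)^{(m-3)/2}$ on $[-1,1]$. Integrating, for any fixed unit vector $u$, $x\ge0$ and $m\ge4$,

$$\mathbb P(u^Tu_{ij}>x)\le2\bar\Phi\big(x\sqrt{m-3}\big). \tag{10}$$

*A successful output nearly identifies $S$.* Let $\eta=1/(2(\xi+1)^2)$. Let $E$ be the event that all inner products between distinct vectors $u_{ij}$ are at most $\eta$. By (10), $\mathbb P(E^c)\le(nF)^2e^{-(m-3)\eta^2/2}$. Also $nF\le5/\theta$, and $\ln(1/\theta)=O((\xi+1)^2)$ by (N1). So $\mathbb P(E^c)\le0.01$ when $C$ is large.

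Assume $E$ holds. Each half-space $\mathcal E_{ij}=\{h:u_{ij}^Th>\sigma\xi\}$ has $\mathbb Q_0$-measure $\theta$. For standard Normal variables $X,Y$ with correlation $\varrho$, Plackett's identity [23] states that

$$\frac{\partial}{\partial\varrho}\mathbb P(X>\xi,\,Y>\xi)=\frac{e^{-\xi^2/(1+\varrho)}}{2\pi\sqrt{1-\varrho^2}}.$$

The derivative is positive. For $0\le\varrho\le\eta$ it is at most $\frac2{\sqrt3}e^{1/2}\phi(\xi)^2\le2(\xi+1)^2\theta^2$, by (N1). Hence any two of the half-spaces intersect in measure at most $2\theta^2$.

Let $A=\{i:\hat x_i=1\}$, with $A=\emptyset$ if there is no output. Suppose a point $\hat x$ is returned and $|S\setminus A|\ge n/8$. Then at least $nF/8\ge3p/\theta$ of the half-spaces $\mathcal E_{ij}$ miss $\mathcal K(\hat x)^{-\beta}$. Choose $J=\lceil2p/\theta\rceil$ of them, so that $2p\le J\theta\le3p$. Bonferroni's inequality gives

$$V(\hat x,\mathbb Q_0)\ge J\theta-J^2\theta^2\ge2p(1-3p)>p.$$

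By Lemma 1, $\hat x$ is infeasible.

On $E$, a successful output therefore has $|S\setminus A|<n/8$. It also has $|A|\le c^T\hat x\le|S|$, and so $|A\triangle S|<n/4$. Success and $E$ occur together with probability at least $0.89$. Consequently

$$\mathbb E|A\triangle S|\le0.36\,n. \tag{11}$$

*Each query reveals little.* Since $v\le\xi+t$ and $\ell\le2+t+\ln(1/\zeta)$, a large $C$ ensures $\sqrt m\ge2(\ell+2)(v+1)^2$. Then

$$\frac dR\sqrt{m-3}\ge v\Big(1-\frac{\ell+2}{\sqrt m}\Big)\ge v-\frac1{2(v+1)}.$$

The hazard rate is at most $v+1$ on $(-\infty,v]$. For fixed $h\in\mathcal P$ and fixed $i$, (10) therefore gives

$$\mathbb P(\exists j:u_{ij}^Th>d)\le2e^{1/2}F\bar\Phi(v)\le\kappa,\qquad\text{where }\kappa=\frac{100\,p\,\bar\Phi(v)}{n\theta}.$$

Fix $i$, and couple two runs that differ only in whether $i\in S$. The queries of the run with $i\notin S$ are independent of $(u_{ij})_{j\le F}$. The two runs coincide unless one of these queries lies in $\mathcal P$ and satisfies $u_{ij}^Th>d$ for some $j$. This has probability at most $q\kappa$.

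When the runs coincide, exactly one of them has $i\in A\triangle S$. Thus $\mathbb P(i\in A\triangle S)\ge(1-q\kappa)/2$. Summing over $i$ and using (11) gives $q\kappa\ge0.28$, so

$$q\ge\frac{n\,\bar\Phi(\xi)}{400\,p\,\bar\Phi(v)}.$$

If $\bar\Phi(t\sigma/s)\le p/n$, then $\xi=t\sigma/s$ and $v=t\bar\sigma/s=\sqrt{\xi^2+t^2}$. Both claims follow from (6). Otherwise $\bar\Phi(\xi)=p/n$ and $v\ge t\bar\sigma/s\ge t$, so $q\ge1/(400\bar\Phi(t))\ge e^{t^2/2}/400$. ■

The condition $\bar\Phi(t\sigma/s)\le p/n$ holds for all large $t$. In that range, with $\delta=1/20$ and $\zeta=1/(60N)$, Theorems 1 and 4 differ by a factor $O(1+t)$.

Moreover, for this $\mathbb Q_0$ we have $\mathcal Y(\alpha,\beta)=\mathcal Z(s,\epsilon+\beta)$ when $s^2=\sigma^2(\alpha^2-1)$. Under the hypotheses of Theorem 4, no query algorithm can avoid the factor $\exp\big(b^2/(2(\alpha^2-1))\big)$ that arises in Theorem 2.

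### 5.2 Explicit linear data

Theorem 4 hides the constraint from the algorithm. We now treat the case in which $f$ and $W$ are given.

The $\eta$-gap problem asks to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses. It is NP-hard for some $\eta\in(0,1)$ [1]. The randomized Gap Exponential Time Hypothesis (Gap-ETH) [14, 20] implies that, for some $\eta$, randomized algorithms need time exponential in the number of clauses. The reduction below is of the kind used for norm maximization over polytopes; see [7].

**Theorem 5** *Fix $\zeta\in(0,1)$. Consider instances with explicit rational data, $n=1$, $\epsilon=1/4$, $\beta=1/8$, affine $f$, integer $t$, and $\mathbb Q_0=\mathcal N(0,s^2I)$ with $s=\beta/t$. The task is to return a $\mathcal Z(s,\zeta)$-approximate solution with probability at least $0.9$ whenever $\mathcal Z(s,\zeta)\neq\emptyset$.*

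*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this cannot be done in time polynomial in $t$ and the input length.*

*(b) Under randomized Gap-ETH, there is $c_0>0$ such that it cannot be done in time $e^{c_0t^2}$ times a polynomial in the input length.*

**Proof:** Take a formula with $m/3$ clauses of three literals each. We may assume $e^{-m/2}\le\zeta$. Define a polytope $\mathcal P\subseteq[-1,1]^m$ with one coordinate per occurrence of a literal. Equal literals have equal coordinates, opposite literals have opposite coordinates, and the coordinates of each clause sum to at least $-1$. Note that $0\in\mathcal P$. Let $\nu=\max_{u\in\mathcal P}\|u\|$.

If the formula is satisfiable, then $\nu=\sqrt m$. In the other case, round any $u\in\mathcal P$ to an assignment by signs. A violated clause has three non-positive coordinates with sum at least $-1$, so one of them lies in $[-1/3,0]$. Hence $\nu^2\le m-\frac89\cdot\frac{\eta m}3$, which gives $\nu\le(1-\eta/8)\sqrt m$.

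Write $\mathcal P=\{u:Bu\le g\}$. Take $\mathcal X=[0,m]$, $c=1$, and the recourse system

$$B^Tv=h,\qquad v\ge0,\qquad g^Tv\le x.$$

By linear programming duality, $\mathcal K(x)=\{h:\max_{u\in\mathcal P}u^Th\le x\}$. Let $t=\lceil24\sqrt m/\eta\rceil$.

Let $u^*\in\mathcal P$ have norm $\nu$. If $x<\beta\nu$, then every $h$ with $h^Tu^*\ge0$ lies outside $\mathcal K(x)^{-\beta}$, so $V(x,\mathbb Q_0)\ge1/2$. Thus every feasible $x$ is at least $\beta\nu$.

Next, let $y=\nu(\beta+3s\sqrt m)\le(1+\eta/8)\beta\nu$. Then $y\in\mathcal X$ and $\mathcal K(y)^{-\beta}\supseteq\mathcal B_{3s\sqrt m}$. Since $\mathbb Q_s=\mathcal N(0,2s^2I)$, (N3) gives $V(y,\mathbb Q_s)\le e^{-m/2}\le\zeta$.

An approximate solution therefore satisfies $\beta\nu\le\hat x\le(1+\eta/8)\beta\nu$. It is at least $\beta\sqrt m$ in the satisfiable case and strictly smaller in the other case. Since $t^2=O(m)$, both claims follow. ■

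## 6 Conclusion

Ambiguous two-stage chance constrained problems with continuous bi-convex impact functions can be approximated without a robust separation oracle. For non-degenerate centered Normal central measures and $\epsilon+\beta<1/2$, the cost guarantee of [15] is retained in full. The number of scenarios is then polynomial in $n$ for fixed $\epsilon,\beta,\sigma$ and confidence level. In general it grows like $e^{t^2/2}$, where $t$ is the ratio of the ambiguity radius to the noise allowed in the benchmark. Theorems 4 and 5 show that, in their respective models, exponential growth in $t^2$ is unavoidable.

Three questions remain open. The first is whether the factor $O(1+t)$ between Theorems 1 and 4 can be removed. The second is whether the terms $b^2\psi$ and $bw$ in Theorem 2 are necessary. The third is whether the loss in Theorem 3(b) can be avoided for all non-degenerate log-concave measures.
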